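# Fast Local Iterations as Newton-like Methods: Necessity and Optimal Order in a Linear-Solve Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tapia, Dennis, and Schäfermeyer proposed that a fast algorithm which solves a linear system at each iteration is very likely a form of Newton's method. We prove a local version of this principle. The problem is a smooth square system with a nonsingular solution, whose linear term contains a matrix $A$ drawn uniformly from a small ball. The algorithm may be randomized and has unlimited memory and exact arithmetic. It learns about $A$ only by solving linear systems in which $A$ or $A^T$ occurs as a factor, and the total number of occurrences is small compared with the dimension. With high probability, any such algorithm that improves on the error exponent of the chord method must solve a system that approximately inverts the Jacobian at the solution, outside a subspace of low dimension. We then determine the optimal orders of convergence in this model. If the coefficient matrices are renewed after every $p$ occurrences of $A$, the optimal order is $p+1$ for equations whose second derivative satisfies a rank condition, $p+1$ for a simple real eigenvalue of a general matrix, and $2p+1$ for a simple eigenvalue of a symmetric matrix.

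**Key words.** Newton's method, Rayleigh quotient iteration, Dennis–Moré condition, optimal order, lower bounds

**AMS subject classifications.** 65H10, 65F15, 65Y20, 49M15

## PART I: Motivation and History

## 1. Introduction

Why do fast algorithms keep turning out to be Newton's method? Tapia, Dennis, and Schäfermeyer [13] showed that the iterates of inverse iteration, shifted inverse iteration, and Rayleigh quotient iteration (RQI) are normalized Newton iterates. Behind their study stands a broader premise: an algorithm that solves a new linear system at each iteration, and has been improved until it is fast, is very likely Newton's method in disguise. They support this premise with history and examples. Our objective is to prove it for a whole class of algorithms, and then to decide whether any further improvement is possible within that class.

Throughout, $\|\cdot\|$ is the $l_2$ norm or its operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A dot denotes the derivative with respect to $A$ in a direction $E$. The letter $C$ denotes a sufficiently large absolute constant, and $\theta\in(0,\frac12)$ is a failure probability.

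### 1.1. Overview of Paper

Part I describes the problems, the algorithms, and earlier work. Part II contains the results. All of them are local, concern a matrix $A$ that is uniformly distributed in a ball of small radius $\eta$, and require the dimension to be large compared with the number of times $A$ is used.

Section 3 describes what an algorithm knows after each solve. In section 4 we assign to each linear system a *Newton defect*, which measures how far the system is from inverting the Jacobian at the solution. Theorem 4.2 bounds the error of any algorithm from below in terms of the product of its defects. This is our form of the premise of [13].

Section 5 shows that the defect is seldom very small, because the Jacobian at the solution is not known when the system is chosen. This leads to lower bounds for nonlinear equations satisfying a rank condition (Theorem 6.1) and for the eigenvalue problem (Theorem 7.1). Section 8 shows that the exponents in these bounds are attained when each system uses $A$ once. Section 9 contains concluding remarks, and Appendix A proves two probabilistic lemmas.

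### 1.2. Newton's Method

We consider the square system

$$F_A(x,\mu)=G(x,\mu)+\begin{pmatrix}Ax\\0\end{pmatrix}=0,\qquad x\in R^n,\quad \mu\in R^{n'},\quad n'\ge0, \tag{1.1}$$

where $G$ is a known $C^\infty$ map. The matrix $A$ belongs to a space $\mathcal M$. In the *general case* $\mathcal M=R^{n\times n}$, and in the *symmetric case* $\mathcal M$ consists of the symmetric matrices. We suppose that for some $A_0\in\mathcal M$ a solution $(x_0,\mu_0)$ with nonsingular Jacobian is known, and that $A$ is uniformly distributed in

$$\mathcal B=\{A\in\mathcal M:\|A-A_0\|_F<\eta\}.$$

Any smooth equation with a nonsingular root fits this form with $A_0=0$. So do the first-order conditions of equality constrained optimization, with $\mu$ the multiplier.

For small $\eta$ the solution $(x,\mu)$ is a smooth function on $\mathcal B$. Let $J$ be the Jacobian of $F_A$ at the solution, and let $S$ be the leading $n\times n$ block of $J^{-1}$. Newton's method applies an approximation of $J^{-1}$ to the residual. Differentiating (1.1) gives

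$$\dot x=-SEx. \tag{1.2}$$

**The Eigenvalue Problem.** Here $\mu=\lambda$ and $G=(-\lambda x,\frac12(x^Tx-1))$. Let $w$ be a unit left eigenvector, $\mathcal P=xw^T/w^Tx$ the spectral projector, and $Z$ the group inverse of $A-\lambda I$. For this problem we make the following assumption.

**(E)** We have $\|A_0\|\le1$, the eigenvalue $\lambda$ is real and simple throughout $\mathcal B$, and for some $\Gamma\ge2$ we have $\|\mathcal P\|,\|Z\|\le\Gamma$ on $\mathcal B$ and $\eta\le(6\Gamma)^{-4}$.

After scaling, every simple real eigenvalue satisfies (E) for small $\eta$. In the symmetric case one may take $\Gamma=\max\{2,2/\text{gap}\}$. A direct calculation gives $\|J\|\le5$ and

$$S=(I-xx^T)Z,\quad Sx=0,\quad S(A-\lambda I)=I-xx^T,\quad (A-\lambda I)S=I-\mathcal P. \tag{1.3}$$

First-order perturbation theory [7, Chapter II] gives

$$\dot\lambda=\frac{w^TEx}{w^Tx},\qquad \dot Z=-Z(E-\dot\lambda I)Z+Z^2E\mathcal P+\mathcal PEZ^2. \tag{1.4}$$

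It follows that $\|S\|\le\Gamma$ and $\|\dot S\|\le5\Gamma^3\|E\|$.

### 1.3. Algorithms That Solve Linear Systems

A *system of weight $p$* is a real square linear system, of any size, of the form

$$Mz=b,\qquad M=R+\sum_{i=1}^{q}P_iAQ_i+\sum_{i=q+1}^{p}P_iA^TQ_i. \tag{1.5}$$

In the symmetric case we take $q=p$. The algorithm chooses the *coefficient data* $q,R,P_i,Q_i$ and the right-hand side $b$. With $y_i=Q_iz$, the *answer* consists of $z$, the products $Ay_i$ for $i\le q$, and the products $A^Ty_i$ for $i>q$. If $M$ is singular, the answer is zero.

A product $Ab$ and a Newton equation for (1.1) have weight one. So do the shifted, bordered, and projected systems in [13]. A complex shift or a full-rank least-squares problem with $A-\sigma I$ has weight two. A Sylvester equation with $p$ columns has weight $p$, as does the evaluation of $\phi(A)b$ for a real rational function $\phi$ of degree $p$.

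An *algorithm* poses $m$ systems, of prescribed weights $p_1,\dots,p_m\geq1$. The right-hand side of system $j$ may depend on all earlier answers. Its coefficient data may depend on the first $d(j)$ answers, where $0\le d(j)<j$ is prescribed. We call the list $(p_j,d(j))$ the *schedule*. The choice $d(j)=j-1$ imposes no restriction, while smaller values describe parallel solves or the reuse of a factorization.

The algorithm knows $G$, $A_0$, and $\eta$. Its choices are arbitrary Borel functions of the permitted answers and of a random seed independent of $A$. It finally returns a vector $\hat x$ and, for the eigenvalue problem, a number $\hat\lambda$. Its error is

$$\operatorname{err}=\operatorname{dist}(x,\operatorname{span}\hat x)\le\|x-\hat x\|.$$

We put

$$K=\sum_jp_j,\qquad n_*=4(\max_jp_j+1)(K+1),$$

and, for $\nu=1$ or $2$,

$$\ell_0=1,\qquad \ell_j=\ell_{j-1}+\nu\,p_j\,\ell_{d(j)}. \tag{1.6}$$

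Suppose that the work is divided into $k$ rounds of total weight $p$, with the coefficient data of each round chosen at its start. Then $\ell_m=(\nu p+1)^k$. When the best possible exponent of $\eta$ in the error grows at this rate, the dimension being large enough for each $k$, we say that the *optimal order* is $\nu p+1$.

## 2. The Historical Development of Necessity and Optimality Results

**1964–1967 – Traub and Shamanskii.** Using each Jacobian for $p$ steps gives order $p+1$ [15, 11]. The corresponding device for symmetric eigenvectors is to use each Rayleigh shift for $p$ steps, which gives order $2p+1$. The case $p=1$ is the cubic convergence of RQI, established by Ostrowski [10].

**1973–1976 – Brent, Winograd, Wolfe, Woźniakowski, Kung, and Traub.** Brent, Winograd, and Wolfe [4] bounded the order of scalar root finders with unlimited memory, and Woźniakowski [16] studied maximal order for operator equations. Kung and Traub [8] determined which evaluations an optimal two-evaluation iteration must use. These works count evaluations of a function and its derivatives and treat linear algebra as free. We treat the nonlinearity as free and count linear solves.

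**1974 – Dennis and Moré.** A convergent Newton-like iteration with matrices $M_k$ and steps $s_k$ is $q$-superlinear if and only if $\|(M_k-J)s_k\|/\|s_k\|\to0$ [5]. This is the closest precedent for Theorem 4.2. It presupposes the Newton-like form, and it constrains $M_k$ in only one direction. We presuppose no form for the iterates and obtain a constraint in all but $K$ directions.

**1983–2019 – Nemirovsky, Yudin, Arjevani, Shamir, and Shiff.** For second-order convex optimization, lower bounds containing a term of order $\log\log(1/\epsilon)$ appear in [9, 1]. They are worst-case bounds, and the oracle returns the whole Hessian.

**1988–2018 – Tapia, Whitley, Dennis, and Schäfermeyer.** The three Newton-related eigenvalue iterations compared in [13] have orders $2$, $1+\sqrt2$ [14], and $3$. Their coefficient matrices are borderings or low-rank modifications of a shifted matrix. Any theorem identifying fast systems must therefore allow for terms of low rank.

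**2018–2020 – Simchowitz, El Alaoui, Recht, Braverman, Hazan, and Woodworth.** Lower bounds for randomized eigenvalue algorithms that use matrix-vector products were proved in [12, 3]. From [3] we take the idea of describing the conditional distribution of the unexplored part of a random matrix. For linear solves a new issue arises: the explored directions depend on the matrix, and this dependence alters the distribution.

## PART II: Necessity and Optimality

## 3. What an Algorithm Knows

It suffices to prove our bounds for each value of the seed, so from now on the algorithm is deterministic.

Let $V_j$ be the span of the vectors $y_i$ whose products with $A$ occur in the first $j$ answers. Define $W_j$ likewise for $A^T$; in the symmetric case set $W_j=V_j$. Then $\dim(V_j+W_j)\le K$. Let $\Pi_j$ be the orthogonal projector onto $V_j^\perp$, and put

$$e_j=\|\Pi_jx\|,\qquad \mathcal E_j=\{E\in\mathcal M:EV_j=0,\ E^TW_j=0\},\qquad \mathcal A_j=A+\mathcal E_j .$$

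The first $j$ answers determine the affine space $\mathcal A_j$. Apart from singular systems, they say exactly that $A$ lies in it. For convenience, let $\Pi_{m+1}$ be the projector onto $\hat x^\perp$, so that $e_{m+1}=\|\Pi_{m+1}x\|=\operatorname{err}$.

A *direction* is a matrix $uv^T\in\mathcal E_j$ with $\|u\|=\|v\|=1$, where $u=v$ in the symmetric case. A *chord* is the intersection of $\mathcal B$ with a line $A'+tuv^T$ in $\mathcal A_j$.

Choose orthonormal bases $\{u_a\}$ of $W_j^\perp$ and $\{v_b\}$ of $V_j^\perp$. The *basic directions* are the matrices $u_av_b^T$ in the general case. In the symmetric case they are the matrices $uu^T$ with $u=v_a$ or $u=(v_a\pm v_b)/\sqrt2$, $a<b$. There are at most $n^2$ basic directions. Each $E\in\mathcal E_j$ with $\|E\|\le1$ is a combination of them whose coefficients have absolute sum at most $n^2$.

On a chord, (1.2) shows that $\beta=v^Tx$ satisfies $\dot\beta=-(v^TSu)\beta$. Under (E), the same argument applies to $\alpha=u^Tw$, and (1.4) gives $|\alpha\beta|\le|\dot\lambda|\le\Gamma|\alpha\beta|$. Chords have length at most $2\eta$. Hence, for small $\eta$ or under (E), the functions $\beta$ and $\alpha\beta$ have constant sign on a chord, and

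$$\max|\beta|\le2\min|\beta|,\qquad \max|\alpha\beta|\le2\min|\alpha\beta|. \tag{3.1}$$

The following lemmas are proved in Appendix A. Let $\mathcal B'$ be the ball concentric with $\mathcal B$ of radius $(1-\theta/(2n^2))\eta$. The probability that $A\notin\mathcal B'$ is at most $\theta/2$.

**Lemma 3.1.** *Fix the first $j$ answers and a direction in $\mathcal E_j$. If a Borel set $\mathcal Z\subset\mathcal A_j\cap\mathcal B$ meets every chord in this direction in length at most $h$, then the conditional probability that $A\in\mathcal Z\cap\mathcal B'$ is at most $8n^6h/(\theta\eta)$.*

The second lemma says that at a typical matrix a small quantity has a small derivative. It has two settings.

- For (1.1), fix an integer $D\ge1$ and put $L=(nD/\theta)^C/\eta$ and $\varepsilon=\eta^D/2$. Take $\eta$ small enough, depending on the problem and on $D$, and so that $L\ge\max\{1,\|S\|,2/\|J\|\}$ on $\mathcal B$.
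- Under (E), put $L=(n\Gamma/\theta)^C/\eta$ and $\varepsilon=0$.

**Lemma 3.2.** *Let $K<n$. In either setting, the following holds with probability at least $1-\theta$. For $1\le j\le m+1$, regard $\Pi_j$ as a function on $\mathcal A_{j-1}$, with system $j$ (or the output) held fixed. It is smooth near $A$, and for all $E\in\mathcal E_{j-1}$ with $\|E\|\le1$,*

$$\|\dot\Pi_j\|\le L,\qquad \|(\Pi_jx)^{\displaystyle\cdot}\|\le L(e_j+\varepsilon). \tag{3.2}$$

*Under (E) we also have $|\dot\lambda|\le L|\lambda-\hat\lambda|$ for all $E\in\mathcal E_m$ with $\|E\|\le1$.*

## 4. Fast Algorithms as Newton-like Methods

Consider a nonsingular system (1.5) with $q\ge1$. For unit vectors $f,g$ define the $q\times q$ matrix $\tau(f,g)$ by

$$\tau(f,g)_{li}=f^TQ_iM^{-1}P_l\,g,\qquad 1\le l,i\le q.$$

The *Newton defect* of the system is

$$\Delta=\min_{\dim U\le K}\ \max_{\substack{f,g\perp U\\ \|f\|=\|g\|=1}}\ \min\bigl\{1,\operatorname{dist}\bigl(f^TSg,\operatorname{spec}\tau(f,g)\bigr)\bigr\}, \tag{4.1}$$

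where $U$ ranges over subspaces of $R^n$. If $M$ is singular or $q=0$, set $\Delta=1$. The defect depends on $A$ and the coefficient data, but not on the right-hand side.

For weight one, $\Delta<1$ implies

$$Q_1M^{-1}P_1=S+(\text{a matrix of rank}\le2K)+(\text{a matrix of norm }\Delta). \tag{4.2}$$

Thus a small defect means that the system nearly inverts the Jacobian. For higher weight, it means that the inverse Jacobian appears as an approximate eigenvalue of the coupled system. For instance, if the system computes $\prod_i(A-\sigma_iI)^{-1}b$ one factor at a time, then $\tau$ is triangular with diagonal entries $f^T(A-\sigma_iI)^{-1}g$.

We write $q_j$ and $\Delta_j$ for the values belonging to system $j$. If $q_j=0$, then $e_j=e_{j-1}$.

**Lemma 4.1.** *Let $n\ge K+n'+3$. On the event of Lemma 3.2,*

$$e_j+\varepsilon\ge e_{j-1}\Bigl(\frac{\Delta_j}{3L}\Bigr)^{q_j}\quad(1\le j\le m),\qquad \operatorname{err}+\varepsilon\ge\frac{e_m}{L\|J\|}. \tag{4.3}$$

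*Proof.* Put $\xi=(e_j+\varepsilon)/e_{j-1}$. The first inequality is trivial unless $e_{j-1}>0$, $q=q_j\ge1$, and $\xi<\frac12$, so assume this. Then $M$ is nonsingular and $V_j\ne V_{j-1}$.

Let the $s$ columns of $B$ be an orthonormal basis of $V_j\cap V_{j-1}^\perp$, so that $1\le s\le q$. With $Y=[y_1,\dots,y_q]$, write

$$\Pi_{j-1}Y=B\,\Xi,\qquad \Pi_{j-1}x=Bc+h,\qquad h=\Pi_jx.$$

The $s\times q$ matrix $\Xi$ has rank $s$, and $\|c\|^2=e_{j-1}^2-e_j^2\ge\frac34e_{j-1}^2$.

Fix unit vectors $f,g\perp V_j+W_j$, and put $\zeta=f^TSg$ and $\tau=\tau(f,g)$. For $a\in R^s$ we differentiate in the direction

$$E=g(Ba)^T\ \text{ (general case)},\qquad E=g(Ba)^T+(Ba)g^T\ \text{ (symmetric case)}.$$

In both cases $E\in\mathcal E_{j-1}$, $\|E\|=\|a\|$, $EY=g\,a^T\Xi$, and $E^Ty_i=0$ for $i>q$. Differentiating (1.5) therefore gives

$$f^T\dot Y=-a^T\Xi\,\tau .$$

Define the $s\times s$ matrix $X$ by $a^TX=f^T\dot\Pi_jB$ for all $a$. By (3.2), $\|X\|\le L$. Differentiating $\Pi_jV_{j-1}=0$ and $\Pi_jY=0$ gives $\dot\Pi_jV_{j-1}=0$ and $\dot\Pi_jY=-\Pi_j\dot Y$. Hence

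$$a^TX\,\Xi=f^T\dot\Pi_jY=-f^T\dot Y=a^T\Xi\,\tau .$$

Thus $X\Xi=\Xi\tau$. Since $\Xi$ has full row rank, every eigenvalue of $X$ is an eigenvalue of $\tau$.

Next we show that $\zeta$ is nearly an eigenvalue of $X$. The derivative of a projector satisfies $\Pi_j\dot\Pi_j\Pi_j=0$, so $f^T\dot\Pi_jx=a^TXc$. Also $Ex=(a^Tc)g$, with the additional term $(g^Th)Ba$ in the symmetric case. By (1.2),

$$f^T\dot h=f^T\dot\Pi_jx+f^T\dot x=a^T(X-\zeta I)c+\delta,\qquad|\delta|\le\|S\|\,e_j\|a\|.$$

Since $a$ is arbitrary, (3.2) gives $\|(X-\zeta I)c\|\le2L(e_j+\varepsilon)$. So the smallest singular value of $X-\zeta I$ is at most $3L\xi$, while the others are at most $2L$. It follows that

$$|\det(X-\zeta I)|\le(3L)^s\xi .$$

Some eigenvalue of $X$, and therefore of $\tau$, lies within $3L\xi^{1/s}\le3L\xi^{1/q}$ of $\zeta$. Taking $U=V_j+W_j$ in (4.1) gives $\Delta_j\le3L\xi^{1/q}$, which is the first inequality.

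For the second, assume $e_m>0$. Choose a unit vector $g$ that is orthogonal to $V_m+W_m$, $x$, and $S^T\hat x$, and such that the last $n'$ components of $J^{-1}(g,0)$ vanish. These are at most $K+n'+2$ linear conditions. Then $\Pi_{m+1}Sg=Sg$ and $\|Sg\|\ge1/\|J\|$. Let $v=\Pi_mx/e_m$, and let $E=gv^T$, or $E=gv^T+vg^T$ in the symmetric case. Then $E\in\mathcal E_m$, $\|E\|=1$, and $\dot x=-e_mSg$. Now apply (3.2) with $j=m+1$. ∎

**Theorem 4.2.** *Consider (1.1), with $n\ge K+n'+3$, and fix an integer $D\ge1$. There are $\kappa,\eta_0>0$, depending only on the problem, $D$, and $\theta$, with the following property. For $\eta\le\eta_0$, every algorithm of total weight $K$ satisfies, with probability at least $1-\theta$,*

$$\operatorname{err}\ \ge\ \kappa\eta\,\|x\|\prod_{j=1}^m(\kappa\eta\,\Delta_j)^{q_j}-\eta^D. \tag{4.4}$$

*Proof.* Let $c_j=(\Delta_j/3L)^{q_j}$. If $q_j\ge1$, then $c_j\le\frac12$ and $e_j\ge c_je_{j-1}-\varepsilon$. If $q_j=0$, then $e_j=e_{j-1}$. Since $e_0=\|x\|$, we obtain $e_m\ge\|x\|\prod_jc_j-2\varepsilon$. The second inequality of (4.3) now gives (4.4), because $L\|J\|\ge2$, $2\varepsilon=\eta^D$, and $L$ is a constant multiple of $1/\eta$. ∎

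The chord method applies the known inverse Jacobian for $A_0$ to the residual. It needs only one product with $A$ per step, and after $m$ steps its error is $O(\eta^{m+1})$. Any improvement on this exponent forces a Newton system.

**Corollary 4.3.** *In Theorem 4.2 let $x_0\ne0$ and $s>0$. There is a constant $c$, independent of the algorithm, such that for small $\eta$ the following holds outside an event of probability $\theta$. If $\operatorname{err}\le\eta^{K+1+s}$, then one of the systems has $\Delta_j\le c\,\eta^{s/K}$. In particular, if that system has weight one, it has the form (4.2).*

*Proof.* Take $D\ge K+1+s$. Since $\sum_jq_j\le K$, (4.4) gives $\prod_j\Delta_j^{q_j}=O(\eta^s)$, and the product is at least $(\min_j\Delta_j)^K$. ∎

*Remark 4.4.* Suppose that $M=A+R$ in the eigenvalue problem. By (1.3),

$$(A-\lambda I)(M^{-1}-S)M=(A-\lambda I)-M+\mathcal PM .$$

So (4.2) says that $M$ equals $A-\lambda I$ up to a term of rank at most $2K+1$ and a term of norm at most $4\|M\|\Delta$. The family resemblance among the fast coefficient matrices in [13] is therefore unavoidable.

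## 5. Anticipating the Jacobian

A system must be chosen before the solution is known. As $A$ moves along a chord, the inverse of the system changes only by a term of low rank, whereas $S$ may change by a term of high rank. A fixed system can then match $S$ only on a few short intervals.

For a system of weight $p$ in the schedule, put $n_1=(p+1)K+p^2$. Since $p\le K$,

$$2n_1+3(p+1)<n_*. \tag{5.1}$$

**Lemma 5.1.** *Fix coefficient data with $q\ge1$ and a chord $A'+tuv^T$. Suppose that $\sigma>0$ has the following property. For any points $t_0,\dots,t_q$ of the chord and any subspace $U$ of dimension at most $n_1$, there are unit vectors $f,g\perp U$ such that*

$$|f^T(S(t_a)-S(t_b))g|\ge\sigma|t_a-t_b|\quad\text{for all }a,b. \tag{5.2}$$

*Then, for $0<\epsilon\le1$, the set of points of the chord at which $\Delta<\epsilon$ has length at most $4q\epsilon/\sigma$.*

*Proof.* Suppose that this set contains points $t_0,\dots,t_q$ with mutual distances at least $2\epsilon/\sigma$. Let $U_a$ attain the minimum in (4.1) at $t_a$. We have

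$$M(t_a)-M(t_0)=(t_a-t_0)\Bigl(\sum_{i\le q}P_iuv^TQ_i+\sum_{i>q}P_ivu^TQ_i\Bigr).$$

This matrix annihilates the $q$ vectors $M(t_0)^{-1}P_lg$ provided that $g$ satisfies $pq$ homogeneous linear conditions. For such $g$ we have $M(t_a)^{-1}P_lg=M(t_0)^{-1}P_lg$, so $\tau(f,g)$ is the same at all the points.

Let $U$ be spanned by the $U_a$ and the normals of these conditions, and choose $f,g$ as in (5.2). Each of the $q+1$ numbers $f^TS(t_a)g$ is at distance less than $\epsilon$ from an eigenvalue of one $q\times q$ matrix. Two of them therefore differ by less than $2\epsilon$, contradicting (5.2).

Thus a maximal $2\epsilon/\sigma$-separated subset has at most $q$ points, and the set is covered by $q$ intervals of length $4\epsilon/\sigma$. ∎

## 6. Optimality of Newton's Method for Nonlinear Equations

In this section $n'=0$, so $S=J^{-1}$. Write $G''(x)[\xi]$ for the derivative of the matrix $G'(x)$ in the direction $\xi$. We need the equation to be nonlinear in many directions.

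**(N)** Every subspace of $R^n$ of codimension at most $K$ contains a vector $\xi$ with $\operatorname{rank}G''(x_0)[\xi]\ge n_*$.

For example, suppose that the nonlinearity acts componentwise and has nonzero second derivatives at $x_0$, as in a discretized semilinear equation. Then the rank is the number of nonzero components of $\xi$, and (N) holds if $n\ge n_*+K$.

**Theorem 6.1.** *Fix a schedule. Assume $n'=0$, $x_0\ne0$, and (N), and let $\nu=1$ in (1.6). In both the general and the symmetric case there are $c,\eta_0>0$ such that, for $\eta\le\eta_0$, every algorithm with this schedule satisfies*

$$\operatorname{err}\ge c\,\eta^{2\ell_m-1}$$

*with probability at least $1-\theta$.*

*Proof.* Positive constants $c$ in this proof may change from line to line, but do not depend on $\eta$ or the algorithm. Let $S_0$ be the value of $S$ at $A_0$, and put

$$N(u)=S_0\,G''(x_0)[S_0u]\,S_0.$$

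By (N) and compactness of the Grassmannian, there is $b_0>0$ such that every subspace of codimension at most $K$ contains a unit vector $u$ for which the $n_*$th singular value of $N(u)$ is at least $b_0$. Fix $\gamma\in(0,\frac12]$ such that $\gamma\|N(v)\|\le b_0/2$ for all unit vectors $v$.

Fix $j$ and the first $d=d(j)$ answers. These determine the coefficient data of system $j$; suppose that $q=q_j\ge1$. Choose $u_0\in W_d^\perp$ as above, and let $\{v_b\}$ be an orthonormal basis of $V_d^\perp$. In the general case use the directions $u_0v_b^T$. In the symmetric case use the directions $uu^T$ with $u$ the normalization of $u_0\pm\gamma v_b$. For each of these at most $2n$ directions $uv^T$, the $n_*$th singular value of $N(u)$ is at least $b_0/3$. At every point of $\mathcal A_d\cap\mathcal B$, one of them has $|\beta|=|v^Tx|\ge c\,e_d$.

We verify (5.2) on a chord in one of these directions. Given $U$ and $t_0,\dots,t_q$, we require $f,g\perp U$ and $v^TS(t_a)g=0$ for all $a$. By (5.1) there are fewer than $n_*$ conditions in all, so we can choose such unit vectors with $f^TN(u)g\ge b_0/3$. Since

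$$S(t_b)-S(t_a)=-S(t_a)\bigl(J(t_b)-J(t_a)\bigr)S(t_b),\qquad \dot J=uv^T-\beta\,G''(x)[Su],$$

we obtain

$$f^T(S(t_b)-S(t_a))g=\int_{t_a}^{t_b}\beta(t)\bigl(f^TN(u)g+O(\eta)\bigr)\,dt .$$

For small $\eta$, (5.2) thus holds with $\sigma=\frac14b_0\min|\beta|$, unless $\beta\equiv0$.

By Lemma 5.1 and (3.1), for small $\rho$ the set where $\Delta_j<\rho|\beta|$ meets each chord in length at most $32q\rho/b_0$. Take $\rho$ to be a small multiple of $\eta$. Apply Lemma 3.1 with $\theta/2$ in place of $\theta$, and sum over the directions and over $j$. With probability at least $1-\theta/2$,

$$\Delta_j\ge c\,\eta\,e_{d(j)}\qquad\text{whenever }q_j\ge1.$$

Now apply Lemmas 3.2 and 4.1, also with $\theta/2$, and with $D=2\ell_m$. Since $q_j\le p_j$, we obtain

$$e_j\ge e_{j-1}\bigl(c\,\eta^2e_{d(j)}\bigr)^{p_j}-\eta^D .$$

Starting from $e_0\ge c$, induction gives $\eta^2e_j\ge c\,\eta^{2\ell_j}$ for small $\eta$. The second inequality of (4.3) finishes the proof. ∎

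*Remark 6.2.* After $m$ steps Newton's method has error $O(\eta^{2^m})$. Under the assumptions of the theorem, $m$ systems of weight one cannot give an exponent larger than $2^{m+1}-1$. So as $\eta\to0$, no use of memory, randomness, symmetry, or higher derivatives of $G$ saves more than one solve.

## 7. Optimal Order for the Eigenvalue Problem

In the eigenvalue problem, the only change of high rank in the Jacobian is the change in $-\lambda I$. This change is governed by the left and right eigenvectors together. In the symmetric case one solve improves both, and this accounts for the factor $\nu=2$ below.

**Theorem 7.1.** *Assume (E) and $n\ge n_*$, and put $\kappa=(\theta/(n\Gamma))^C$. Let $\nu=2$ in the symmetric case and $\nu=1$ in the general case. With probability at least $1-\theta$, every algorithm with the given schedule satisfies*

$$|\hat\lambda-\lambda|\ge(\kappa\eta)^{2\ell_m-1},\qquad \operatorname{err}\ge\begin{cases}(\kappa\eta)^{\ell_m}&\text{in the symmetric case},\\(\kappa\eta)^{2\ell_m-1}&\text{in the general case}.\end{cases} \tag{7.1}$$

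Here, as elsewhere, the exceptional event depends on the algorithm.

*Proof.* We first verify (5.2) on an arbitrary chord. Let $A^{(a)},\lambda_a,x_a,w_a,S_a$ denote values at $t_a$. Choose a unit vector $f$ such that, with $\tilde g=(A^{(0)}-\lambda_0I)^2f$,

$$f,\tilde g\perp U,\qquad f^Tx_a=w_a^T\tilde g=v^TS_a\tilde g=0\quad(0\le a\le q).$$

This is possible by (5.1). By (1.3), $f^TS_0^2\tilde g=1$. Since $\|\tilde g\|\le16$, the unit vector $g=\tilde g/\|\tilde g\|$ satisfies $f^TS_0^2g\ge1/16$. Moreover,

$$\|S_aS_b-S_0^2\|\le2\Gamma\cdot5\Gamma^3\cdot2\eta\le1/32 .$$

Our conditions and (1.3) give $(A^{(b)}-\lambda_bI)S_bg=g$ and $(A^{(a)}-A^{(b)})S_bg=0$. Hence

$$(A^{(a)}-\lambda_aI)S_bg=g+(\lambda_b-\lambda_a)S_bg .$$

Multiplying on the left by $f^TS_a$ and using (1.3) again, we obtain

$$f^T(S_b-S_a)g=(\lambda_b-\lambda_a)\,f^TS_aS_bg .$$

The last factor is at least $1/32$. So (5.2) holds with $\sigma=\frac1{32}\min|\alpha\beta|$, unless $\alpha\beta\equiv0$.

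Put $\bar e_j=\operatorname{dist}(w,W_j)$, so that $\bar e_j=e_j$ in the symmetric case. Fix $j$ and the first $d=d(j)$ answers, and suppose that $q_j\ge1$. By Lemma 5.1 and (3.1), for $\rho\le1$ the set where $\Delta_j<\rho|\alpha\beta|$ meets each chord in length at most $256q_j\rho$. At every point, some basic direction has $|\alpha\beta|\ge e_d\bar e_d/n$. Apply Lemma 3.1 with $\theta/4$ in place of $\theta$ and with $\rho=\eta(\theta/n)^C$, and sum over the basic directions and over $j$. With probability at least $1-\theta/4$,

$$\Delta_j\ge\rho\,e_{d(j)}\bar e_{d(j)}/n\qquad\text{whenever }q_j\ge1.$$

Apply Lemmas 3.2 and 4.1, also with $\theta/4$, and recall that $\varepsilon=0$. Choose the constant in $\kappa$ so that $(\kappa\eta)^2\le\rho/(3nL)$ and $\kappa\eta\le1/(5L)$. With $\omega_j=(\kappa\eta)^2e_j\bar e_j$, we obtain

$$e_j\ge e_{j-1}\,\omega_{d(j)}^{\,q_j}. \tag{7.2}$$

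In the general case, the same argument applied to $A^T$ gives $\bar e_j\ge\bar e_{j-1}\omega_{d(j)}^{\,p_j-q_j}$, outside a further event of probability $\theta/2$. In the symmetric case we square (7.2). In both cases,

$$\omega_j\ge\omega_{j-1}\,\omega_{d(j)}^{\,\nu p_j},\qquad\omega_0=(\kappa\eta)^2,$$

and therefore $\omega_m\ge(\kappa\eta)^{2\ell_m}$.

By (4.3), $\operatorname{err}\ge\kappa\eta\,e_m$. This equals $\sqrt{\omega_m}$ in the symmetric case, and is at least $\omega_m/(\kappa\eta)$ in the general case. Finally, let $u$ and $v$ be the normalized projections of $w$ onto $W_m^\perp$ and of $x$ onto $V_m^\perp$. In the direction $uv^T$ we have $|\dot\lambda|\ge e_m\bar e_m$. Lemma 3.2 gives

$$|\hat\lambda-\lambda|\ge e_m\bar e_m/L\ge\omega_m/(\kappa\eta). \qquad ∎$$

A system of weight one can approximate the Jacobian for only one eigenvalue at a time. Consequently, several eigenvectors cannot share the benefit of a solve.

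**Corollary 7.2.** *In the symmetric case, suppose that $r$ distinct eigenvalues satisfy (E) with the same $\Gamma$. Let an algorithm solve $m$ systems of weight one, where $n\ge8(m+1)$, and return an approximation to each of the $r$ eigenvectors. With probability at least $1-\theta$, one of the errors is at least $(\kappa\eta)^{(m+1)3^{m/r}}$, where $\kappa=(\theta/(n\Gamma))^C$.*

*Proof.* Run the preceding proof for each eigenvalue, with $\theta/r$ in place of $\theta$ and $d(j)=j-1$.

Consider one system and two of the eigenvalues, $\lambda_a$ and $\lambda_b$. Since $(\lambda_b-\lambda_a)^{-1}$ is an eigenvalue of $Z_a$, we have $|\lambda_a-\lambda_b|\ge1/\Gamma$. Let $U$ be the sum of the two minimizing subspaces in (4.1). Choose a unit vector $f$ orthogonal to $U$, $x_a$, and $x_b$ such that $\tilde g=(A-\lambda_aI)(A-\lambda_bI)f$ is orthogonal to $U$. By (1.3), $f^T(S_a-S_b)\tilde g=\lambda_a-\lambda_b$, while $\|\tilde g\|\le16$. So the two defects have sum at least $1/(16\Gamma)$. Each system thus has defect below $1/(32\Gamma)$ for at most one eigenvalue.

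Some eigenvalue is favored in this way at most $m/r$ times. For it put $\delta_j=\kappa\eta\,e_j$. At a favored step, (7.2) gives $\delta_j\ge\delta_{j-1}^3$. At any other step, (4.3) gives $\delta_j\ge\kappa\eta\,\delta_{j-1}$, after enlarging $C$. Hence $\operatorname{err}\ge\delta_m\ge(\kappa\eta)^{(m+1)3^{m/r}}$. ∎

## 8. Attaining the Bounds

**Theorem 8.1.** *Consider any schedule in which all weights equal one.*

(i) *In the setting of Theorem 6.1, there is an algorithm with $\operatorname{err}=O(\eta^{2\ell_m-1})$ uniformly on $\mathcal B$.*

(ii) *In the setting of Theorem 7.1, there is an algorithm that, for almost every $A\in\mathcal B$, satisfies the reverse of the inequalities (7.1) with $16\Gamma^2$ in place of $\kappa$.*

*Proof.* Let $\hat A_j$ be the point of $\mathcal A_j$ nearest to $A_0$ in the Frobenius norm. It lies in $\mathcal B$ and is known after $j$ answers. Let $\hat x_j$, and in (ii) also $\hat\lambda_j$, be the exact solution for $\hat A_j$. The algorithm returns these for $j=m$. In (i), let $\Gamma$ be a bound for $\|S\|$.

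On the segment from $A$ to $\hat A_j$, the derivative of $x$ has norm at most $2\Gamma\eta\|\Pi_jx\|$. By Gronwall's inequality, $\|\Pi_jx\|\le2e_j$ on the segment. The same argument applies to $w$ in (ii). Therefore

$$\|\hat x_j-x\|\le4\Gamma\eta\,e_j,\qquad|\hat\lambda_j-\lambda|\le8\Gamma\eta\,e_j\bar e_j . \tag{8.1}$$

*Proof of* (i). With $d=d(j)$, let system $j$ be

$$(A+G'(\hat x_d))\,y=G'(\hat x_d)\hat x_{j-1}-G(\hat x_{j-1}).$$

This is a Newton step from $\hat x_{j-1}$ with the Jacobian taken at $\hat x_d$. Since $e_{j-1}\le e_d$, Taylor's theorem and (8.1) give $e_j\le\|y-x\|=O(\eta^2e_de_{j-1})$. Hence $\eta^2e_j=O(\eta^{2\ell_j})$, and (8.1) gives the claim.

*Proof of* (ii). Let system $j$ be $(A-\hat\lambda_dI)y=\hat x_{j-1}$. By Theorem 7.1, with $\theta$ arbitrarily small, $\hat\lambda_d\ne\lambda$ almost surely. Put $t(y)=\|(I-\mathcal P)y\|/\|\mathcal Py\|$, which is an upper bound for $\operatorname{dist}(x,\operatorname{span}y)$. For $0<|\sigma-\lambda|\le1/(2\Gamma)$ we have

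$$(A-\sigma I)^{-1}=\frac{\mathcal P}{\lambda-\sigma}+(I-(\sigma-\lambda)Z)^{-1}Z,$$

so $t(y)\le2\Gamma|\hat\lambda_d-\lambda|\,t(\hat x_{j-1})$. By (8.1), $t(\hat x_{j-1})\le16\Gamma^2\eta\,e_{j-1}$. Thus

$$e_j\le(16\Gamma^2\eta)^2e_d\bar e_d\,e_{j-1}.$$

Here $\bar e_j=1$ in the general case and $\bar e_j=e_j$ in the symmetric case. In both cases, induction gives $(16\Gamma^2\eta)^2e_j\bar e_j\le(16\Gamma^2\eta)^{2\ell_j}$. The claims follow from (8.1). ∎

**Corollary 8.2.** *Suppose that the coefficient data are renewed after every round of total weight $p$. The optimal order is $p+1$ under the assumptions of Theorem 6.1. Under those of Theorem 7.1, it is $p+1$ in the general case and $2p+1$ in the symmetric case.*

*Proof.* The lower bounds on the error hold however a round is divided into systems. Theorem 8.1 attains their exponents with $p$ systems of weight one per round. ∎

*Remark 8.3.* The recurrence (1.6) also covers other ways of accelerating an iteration. A matrix-vector product has fixed coefficient data, so we may take $d(j)=0$, and it adds only $\nu$ to $\ell_j$. Performing $p$ solves in parallel, or coupling them into one large system, multiplies $\ell_j$ by at most $\nu p+1$. The same solves, with a new matrix each time, multiply it by $(\nu+1)^p$.

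## 9. Summary and Concluding Remarks

We have proved that, near a nonsingular solution and for most perturbations of the linear term, an algorithm can improve on the exponent of the chord method only by solving a system that nearly inverts the Jacobian outside a subspace of low dimension. The optimal order is then determined by how quickly the Jacobian at the solution can be learned. Under the rank condition (N), its uncertainty is of first order in the distance $e_j$, and Newton's order two is optimal. For the symmetric eigenvalue problem, its uncertainty is of second order apart from terms of low rank, and order three is optimal. For general matrices order three is not available per solve, even when transposed systems are allowed.

The scope of these statements should be kept in mind. Theorem 4.2 identifies coefficient matrices; it does not assert that the iterates coincide with Newton iterates. The bounds count occurrences of $A$, not arithmetic operations, and they do not cover algorithms that inspect all the entries of $A$ or its diagonal. Some restriction on the dimension is necessary, since $n$ products reveal the whole matrix, but we have not sought the weakest one.

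## Appendix A. The Probabilistic Lemmas

### A.1. The Conditional Distribution

**Lemma A.1.** *Given the first $j$ answers, $A$ has a density on $\mathcal A_j\cap\mathcal B$ proportional to $|\pi_j|$, where $\pi_j$ is a nonzero polynomial of degree at most $\dim\mathcal M-\dim\mathcal E_j$.*

*Proof.* We use induction, starting from $\pi_0=1$. Fix the first $j-1$ answers, and hence system $j$. If $\det M$ vanishes identically on $\mathcal A_{j-1}$, nothing is learned. Otherwise $M$ is almost surely nonsingular.

For $A'\in\mathcal A_{j-1}$ with $M(A')$ nonsingular, let $\Phi(A')$ be the answer and $\mathcal E(A')$ the resulting space $\mathcal E_j$. The map $\Phi$ is rational. Two such matrices give the same answer exactly when their difference lies in $\mathcal E(A')$. Differentiating (1.5) shows likewise that the kernel of $\Phi'(A')$ is $\mathcal E(A')$.

Let $\Omega$ be the set where $M$ is nonsingular and $\mathcal E(A')$ has its least dimension. It is open, it is a union of level sets of $\Phi$, and its complement lies in a proper algebraic subset of $\mathcal A_{j-1}$.

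Through any point of $\Omega$ pass a small flat disk $\Sigma\subset\Omega$, complementary to $\mathcal E$ at that point, on which $\Phi$ is injective. Choose a smoothly varying orthonormal basis $\{E_i(s)\}$ of $\mathcal E(s)$ for $s\in\Sigma$, and define

$$\Psi(s,t)=s+\sum_it_iE_i(s).$$

On $\Psi^{-1}(\Omega)$ we have $\Phi(\Psi(s,t))=\Phi(s)$, so $\Psi$ is injective there. The image of this set is the union of the level sets that meet $\Sigma$, and it contains a neighborhood of the chosen point. Only $\dim\Sigma$ columns of $\Psi'$ depend on $t$, and they do so affinely. Thus $\det\Psi'$ is a polynomial in $t$ of degree at most $\dim\Sigma=\dim\mathcal E_{j-1}-\dim\mathcal E_j$.

Countably many such images cover $\Omega$, and we make them disjoint by removing whole level sets. On each piece, the answer and $s$ determine one another. By the change of variables formula for injective $C^1$ maps [6, section 3.3], the conditional density of $t$ given $s$ is proportional to $|\pi_{j-1}\det\Psi'|$ on the part of the level set in $\mathcal B$. The degrees add as claimed. ∎

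*Proof of Lemma 3.1.* Condition further on the chord $I$ containing $A$. By Lemma A.1, the density on $I$ is proportional to $|\pi|$ for a polynomial $\pi$ of degree at most $n^2$. Markov's inequality [2, section 5.1] states that $\max_I|\pi'|\le2n^4\max_I|\pi|/|I|$. Therefore $|\pi|\ge\frac12\max_I|\pi|$ on a subinterval of length $|I|/(4n^4)$, and the normalized density is at most $8n^4/|I|$. A chord that meets $\mathcal B'$ has $|I|\ge\theta\eta/n^2$. ∎

### A.2. Logarithmic Derivatives

We use a crude form of the classical estimates of Boole and Cartan. If $\phi$ is a quotient of polynomials of degree at most $k$, then

$$|\phi'|\le\Lambda|\phi|\quad\text{outside a set of length }8k^2/\Lambda. \tag{A.1}$$

Indeed, if $\phi\not\equiv0$, then $\phi'/\phi$ is a sum of at most $2k$ terms $\pm(t-z)^{-1}$, and it suffices to remove the intervals $|t-\operatorname{Re}z|<2k/\Lambda$.

*Proof of Lemma 3.2.* Fix the first $j-1$ answers. Outside a proper algebraic subset of $\mathcal A_{j-1}$, which has conditional probability zero, $\Pi_j$ is smooth. Consider a chord in a basic direction that is not contained in this subset.

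On the chord, $M(t)$ is a constant matrix plus $t$ times a matrix of rank at most $p_j$. By Cramer's rule, $\det M(t)\,z(t)$ is a polynomial of degree at most $p_j$. So, except at finitely many points, $V_j$ has a basis $Y(t)$ of polynomial vectors of degree at most $p_j$. The entries of $\Pi_j=I-Y(Y^TY)^{-1}Y^T$ are therefore rational in $t$, with degrees $O(n^2)$. If $j=m+1$, or if $M$ is identically singular, they are constant. By (A.1), $\|\dot\Pi_j\|\le n\Lambda$ outside a set of length $n^C/\Lambda$. We take $\Lambda\ge1/\eta$.

*The problem (1.1).* Let $\bar x(A)$ be the Taylor polynomial of $x$ of degree $D$ at $A_0$. For small $\eta$,

$$\|x-\bar x\|\le\varepsilon,\qquad\|\dot x-\dot{\bar x}\|\le\varepsilon/\eta$$

on every chord. The entries of $\Pi_j\bar x$ are rational in $t$, so $\|(\Pi_j\bar x)^{\displaystyle\cdot}\|\le\Lambda\|\Pi_j\bar x\|$ outside a set of length $(nD)^C/\Lambda$. Outside the two exceptional sets,

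$$\|(\Pi_jx)^{\displaystyle\cdot}\|\le\Lambda(e_j+\varepsilon)+n\Lambda\varepsilon+\varepsilon/\eta\le3n\Lambda(e_j+\varepsilon).$$

*The eigenvalue problem.* The adjugate $H$ of $A(t)-\lambda I$ is a nonzero multiple of $xw^T$, so $xx^T=HH^T/\operatorname{tr}(HH^T)$. The squares of the entries of $\Pi_jx$ are the diagonal entries of $\Pi_jxx^T\Pi_j$. Hence they are rational in $(t,\lambda)$, with degrees bounded by a polynomial in $n$. So is $\lambda-\hat\lambda$ when $j=m+1$.

If $\lambda$ is constant on the chord, (A.1) applies to these functions directly. Otherwise $\dot\lambda$ never vanishes, and (3.1) gives $\max|\dot\lambda|\le2\Gamma\min|\dot\lambda|$. Write

$$\det(A(t)-\lambda I)=\chi_0(\lambda)+t\chi_1(\lambda).$$

Since $\lambda$ is simple and $\dot\lambda\ne0$, implicit differentiation shows that $\chi_1(\lambda)\ne0$. Thus $t=-\chi_0(\lambda)/\chi_1(\lambda)$, and our functions are rational in $\lambda$ alone. Apply (A.1) in the variable $\lambda$, with $\Lambda/\max|\dot\lambda|$ in place of $\Lambda$. In both cases, outside a set of $t$ of length $\Gamma n^C/\Lambda$,

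$$\|(\Pi_jx)^{\displaystyle\cdot}\|\le\Lambda e_j\qquad\text{and, if }j=m+1,\qquad|\dot\lambda|\le\Lambda|\lambda-\hat\lambda| .$$

*Conclusion.* Apply Lemma 3.1 and sum over the at most $n$ values of $j$ and the at most $n^2$ basic directions. Take $\Lambda=(nD/\theta)^C/\eta$ in the first setting and $\Lambda=(n\Gamma/\theta)^C/\eta$ in the second. Then the probability that $A\in\mathcal B'$ and one of the estimates fails is at most $\theta/2$, and the probability that $A\notin\mathcal B'$ is at most $\theta/2$. Expanding a general $E$ in basic directions gives the lemma with $L=3n^3\Lambda$. ∎
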